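\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\spn}[1]{\left\|#1\right\|_{\mathrm{span}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Global Guarantees for Forward-KL PPO-Clip with Capped Advantages in Log-Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
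\maketitle

\begin{abstract}
Regularized PPO-Clip is known to converge globally for tabular softmax policies, but practical policies share their parameters across prompts. We determine what survives for log-linear policies with arbitrary features, in contextual bandits with rewards in $[0,1]$. For the forward KL regularizer with weight $\lambda$, we compute the concave envelope of the objective at each prompt. Its gradient is obtained by rescaling the advantages so that the largest is at most $\lambda$. With this cap, exact gradients and suitable stepsizes, PPO-Clip comes within $\Delta(\lambda)+\varepsilon$ of every policy of parameter norm at most $R$ in $\widetilde O((1+\lambda)B^2R^2/\varepsilon)$ iterations. Here $B$ is the feature diameter, $\Delta(\lambda)=1-\lambda+\lambda\log\lambda$ for $\lambda<1$, and $\Delta(\lambda)=0$ for $\lambda\ge1$, where the cap is never active. No realizability or coverage is assumed, and guaranteeing any smaller constant than $\Delta(\lambda)$ is NP-hard. If the unrestricted optimum is log-linear, the capped method reaches the optimal value at a polynomial rate for every $\lambda>0$, whereas the uncapped method with small steps can be trapped for every $\lambda<1$. Finally, it is NP-hard even to improve noticeably on the reference policy, at any $\lambda$, under reverse KL and every other $f$-divergence with $f(0^+)<\infty$, and under statewise forward KL in two-step MDPs.
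\end{abstract}

\section{Introduction}

Language models are commonly post-trained by Proximal Policy Optimization with ratio clipping (PPO-Clip) \cite{ppo}, or by actor-only relatives such as GRPO \cite{grpo}, with a penalty that keeps the model near a reference policy. Dai, Liu, Zhang and Wen \cite{source} proved that this scheme converges globally under both forward and reverse KL penalties. Their policy is tabular, with a separate parameter for each state--action pair. This is essential to their \L{}ojasiewicz inequality, which reads off the suboptimality at each state from the corresponding block of the gradient.

Once parameters are shared, the gradients of different prompts can cancel, and the best policy in the class is a compromise between prompts. Global guarantees for this setting usually assume that the class is rich enough for no real compromise to be needed. It is therefore natural to ask whether the regularizer itself can keep the optimization global, for features about which nothing is assumed, and whether the choice of divergence matters.

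We answer both questions for log-linear policies in the contextual bandit model, where a prompt is a state and a whole response is an action. The two KL directions, which lead to similar tabular theorems, now behave very differently. Forward KL is the favorable one. It is also the direction produced by differentiating the on-policy penalty estimator of GRPO \cite{vojnovic,tang}.

\textbf{Contributions.}
Rewards lie in $[0,1]$, the regularization weight is $\lambda>0$, and errors are measured in the regularized objective. Put
\begin{equation}\label{eq:Delta}
\Delta(\lambda):=\begin{cases}1-\lambda+\lambda\log\lambda,&\lambda<1,\\ 0,&\lambda\ge1.\end{cases}
\end{equation}

\noindent (1) We find the concave envelope, in the logits, of the forward KL objective at one prompt (Theorem~\ref{thm:envelope}). PPO-Clip ascends this envelope when the advantages of each prompt are scaled so that the largest is at most $\lambda$. For $\lambda\ge1$ this cap does nothing, and the objective is concave for all features.

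\noindent (2) Capped PPO-Clip competes with the best bounded-norm policy in the class up to $\Delta(\lambda)$. The rate has no explicit dependence on the numbers of prompts, responses or features (Theorem~\ref{thm:main}). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees a smaller constant (Theorem~\ref{thm:hard-forward}).

\noindent (3) If the unrestricted optimum belongs to the class, the error of the capped method tends to zero for every $\lambda>0$. The rate is polynomial in $1/\lambda$ and in a coverage coefficient. Without the cap this fails for every $\lambda<1$: PPO-Clip with small steps can gain almost nothing, however long it runs (Theorem~\ref{thm:trap}).

\noindent (4) For every $f$-divergence with $f(0^+)<\infty$ and every $\lambda$, the best worst-case additive error achievable in polynomial time is that of returning the reference policy, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard-bounded}). This covers reverse KL, Jensen--Shannon, $\chi^2$, and $\alpha$-divergences with $\alpha\in(0,1)$. Improving on the reference policy is also NP-hard for the discounted forward KL objective of \cite{source}, already with two steps (Theorem~\ref{thm:hard-mdp}). Thus the restriction to one step in (2) is needed.

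For small $\lambda$ the constant $\Delta(\lambda)$ is close to one. The worst-case guarantee is then necessarily weak, and the informative part of Theorem~\ref{thm:main} is its bound in terms of the approximation error. We do not treat generators with $f(0^+)=\infty$ other than forward KL.

\textbf{Related Work.}
The tabular analysis of \cite{source} was extended to stochastic updates in \cite{stochastic}. For general parameterizations, PPO-Clip is known to approach stationarity \cite{jin,doering}. Huang et al.\ \cite{hinge} prove global convergence for a mirror-descent variant with tabular or neural policies. The post-training theory of \cite{coverage} treats softmax linear policies and a stylized clipped method, whose guarantee is conditional on each inner problem being solved to a prescribed tolerance.

Global results for other policy gradient methods with function approximation rely on a small transfer error \cite{agarwal,yuan}, closure under policy improvement \cite{bhandari}, an ordering condition on the features \cite{mei}, or other structural assumptions \cite{siska}. Our bound $\Delta(\lambda)$ needs none of these. Without regularization, the expected reward of a log-linear policy can have exponentially many local maxima \cite{chen}, and agnostic learning of halfspaces is NP-hard \cite{abss,gr,fgkp}. Our reductions start from set cover, following the approach of \cite{abss}.

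Concave lower bounds on the reward go back to \cite{dayan}; see also \cite{leroux,chen} for convex surrogates. We use a concave upper bound instead. In the realizable case the optimum can also be fitted by weighted maximum likelihood, so the point of (3) is the behavior of PPO-Clip and not tractability. Davis and Recht \cite{davis} observed that promptwise advantage normalization amounts to transforming the mean reward, and a norm-based rescaling of advantages appears in \cite{acpo}. The closed form of the unrestricted forward KL optimum is known \cite{grill}. To our knowledge, the envelope formula and the matching bounds are new.

\textbf{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm, $\spn{z}:=\max_a z_a-\min_a z_a$, and $\delta_a$ for a coordinate vector. For a probability vector $p$, let $\bH(p):=\operatorname{diag}(p)-pp^\top$. Logarithms and ratios of vectors are taken coordinatewise. The symbol $\widetilde O$ hides logarithmic factors and the dependence on the clipping thresholds.

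\section{Preliminary}

A prompt $s$ is drawn from a distribution $u$ with full support on a finite set $\cS$. A response $a$ from a finite set $\cA$ earns the reward $r(s,a)\in[0,1]$. We are given a reference policy $\piref$ with full support and features $\phi(s,a)\in\R^d$. The policy class is
\[
\pi_\theta(a|s)\propto\piref(a|s)\exp\big(\theta^\top\phi(s,a)\big),\qquad\theta\in\R^d .
\]
Let $B>0$ satisfy $\norm{\phi(s,a)-\phi(s,a')}\le B$ for all $s,a,a'$. Nothing else is assumed about the features.

\begin{definition}[Regularized objective]
For a convex $f:(0,\infty)\to\R$ with $f(1)=0$, let $D_f(p,q):=\sum_a q_af(p_a/q_a)\ge0$ and
\[
J(\theta):=\E_{s\sim u}\big[\ip{\pi_\theta(s)}{r(s,\cdot)}-\lambda D_f(\pi_\theta(s),\piref(s))\big].
\]
Unless another generator is specified, $f(x)=-\log x$, so that $D_f(p,q)=\KL(q\|p)$ is the forward KL-divergence.
\end{definition}

This is the objective of \cite{source} with discount factor zero. Splitting a response into identical copies changes nothing, so in our examples the number of responses may vary with the prompt.

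At a single prompt with reference $q$ and rewards $r$, we regard the objective as a function of the logits $v\in\R^{\cA}$:
\[
F(v):=\ip pr-\lambda D_f(p,q),\qquad p=\operatorname{softmax}(v).
\]
The largest gain that any policy can have over the reference is
\begin{equation}\label{eq:Gamma}
\Gamma_f(\lambda):=\sup_{\cA,\,q,\,r,\,z}\big[F(\log q+z)-F(\log q)\big]\le1 .
\end{equation}
Thus $\Gamma_f(\lambda)$ is the worst-case error of returning $\piref$ without training. It is positive when $f$ is differentiable at $1$, because the penalty then vanishes to first order at $q$. For forward KL we write $\Gamma(\lambda)$.

Let $A_\theta(s,a):=r(s,a)-\ip{\pi_\theta(s)}{r(s,\cdot)}$ be the advantage, and define
\[
M_\theta(s):=\max_aA_\theta(s,a)\in[0,1],\qquad w_\theta(s):=\min\{1,\lambda/M_\theta(s)\},
\]
with $w_\theta(s)=1$ if $M_\theta(s)=0$. Fix $\varepsilon_l\in(0,1)$ and $\varepsilon_h>0$. At the outer iterate $\theta_n$, put $\varrho_\theta:=\pi_\theta(a|s)/\pi_{\theta_n}(a|s)$ and
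\[
\cL_n(\theta):=\E_{s\sim u,\ a\sim\pi_{\theta_n}(s)}\Big[\min\big\{\varrho_\theta\hat A_n,\ \operatorname{clip}(\varrho_\theta;1-\varepsilon_l,1+\varepsilon_h)\hat A_n\big\}-\lambda\KL(\piref(s)\|\pi_\theta(s))\Big].
\]
The \emph{standard} method uses $\hat A_n=A_{\theta_n}(s,a)$. The \emph{capped} method uses $\hat A_n=w_{\theta_n}(s)A_{\theta_n}(s,a)$. The two coincide when $\lambda\ge1$. For binary rewards and a solvable prompt, $M_\theta(s)$ is simply the failure probability.

\begin{algorithm}[hbt]
\caption{PPO-Clip, standard or capped}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\theta_1=0$ and stepsizes $\eta_{n,k}\ge0$ with $\sum_{k=1}^K\eta_{n,k}=S>0$ for all $n$
\FOR{$n=1,\dots,N$}
\STATE Compute $\hat A_n$ and set $\theta_{n,1}=\theta_n$
\FOR{$k=1,\dots,K$}
\STATE $\theta_{n,k+1}=\theta_{n,k}+\eta_{n,k}\nabla\cL_n(\theta_{n,k})$
\ENDFOR
\STATE $\theta_{n+1}=\theta_{n,K+1}$
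\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Properties of the forward KL-regularized objective}

In this section we fix one prompt. Write $r_{\max}:=\max_ar_a$, $A_a:=r_a-\ip pr$, $M(v):=r_{\max}-\ip pr$ and $w:=\min\{1,\lambda/M(v)\}$.

\begin{lemma}[Derivatives]\label{lem:deriv}
For all $v,z\in\R^{\cA}$, we have $\nabla F(v)=\bH(p)r+\lambda(q-p)$ and
\begin{equation}\label{eq:hess}
z^\top\nabla^2F(v)z=\sum_ap_a(A_a-\lambda)\big(z_a-\ip pz\big)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Up to a constant, $\KL(q\|p)=\log\sum_ae^{v_a}-\ip qv$. Its gradient is $p-q$ and its Hessian is $\bH(p)$. Along the line $v+tz$ we have $\dot p_a=p_a(z_a-\ip pz)$ and $\ddot p_a=p_a[(z_a-\ip pz)^2-z^\top\bH(p)z]$. Hence $\ip{\dot p}{r}=z^\top\bH(p)r$ and $\ip{\ddot p}{r}=\sum_ap_aA_a(z_a-\ip pz)^2$.
\end{proof}

Thus $F$ can curve upward only where some advantage exceeds $\lambda$. We next find the smallest correction that removes this curvature.

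\subsection{The concave envelope}

Define the convex, nondecreasing $C^1$ function
\[
\psi_\lambda(x):=\begin{cases}0,&x\le\lambda,\\ x-\lambda-\lambda\log(x/\lambda),&x>\lambda.\end{cases}
\]
Note that $\psi_\lambda(1)=\Delta(\lambda)$ and $\psi_\lambda'(M(v))=1-w$.

\begin{theorem}[Concave envelope]\label{thm:envelope}
The least concave function above $F$ is
\[
\bar F(v):=F(v)+\psi_\lambda(M(v)).
\]
It satisfies $0\le\bar F-F\le\Delta(\lambda)$ and
\begin{equation}\label{eq:envgrad}
\nabla\bar F(v)=w\,\bH(p)r+\lambda(q-p).
\end{equation}
The derivative of $t\mapsto\bar F(v+tz)$ is $\lambda\spn z^2$-Lipschitz. In particular, $F$ is concave for all rewards in $[0,1]$ if and only if $\lambda\ge1$.
\end{theorem}
\begin{proof}
The bounds on $\bar F-F$ follow from $M\le1$, and \eqref{eq:envgrad} follows from $\nabla M=-\bH(p)r$.

Where $M\le\lambda$ we have $\bar F=F$. The weights $p_a(\lambda-A_a)$ are then nonnegative and sum to $\lambda$, so \eqref{eq:hess} lies in $[-\lambda\spn z^2,0]$. Where $M\ge\lambda$, the softmax normalizers in $\log M$ and in the divergence cancel:
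\begin{align}
\bar F(v)&=r_{\max}-\lambda-\lambda\log(M/\lambda)-\lambda\KL(q\|p)\notag\\
&=\lambda\ip qv-\lambda\log\sum_a(r_{\max}-r_a)e^{v_a}+\text{const}.\label{eq:cancel}
\end{align}
The second derivative of this expression along $z$ is $-\lambda$ times a variance of $z$, so it lies in the same interval. Along a line, $M$ is real analytic. It is therefore constant, or it equals $\lambda$ only at isolated points. Since $\bar F$ is $C^1$, concavity and the Lipschitz bound follow.

Now let $G\ge F$ be concave. We must show that $G(v)\ge\bar F(v)$ when $M(v)>\lambda$. Choose $a^*$ with $r_{a^*}=r_{\max}$ and put $v_t:=v+t\delta_{a^*}$. The function $M(v_t)$ decreases strictly to $0$, so it equals $\lambda$ at some $t_0>0$. By \eqref{eq:cancel}, $\bar F(v_t)$ is affine on $(-\infty,t_0]$. On this half-line $(G-\bar F)(v_t)$ is concave and bounded below by $-\Delta(\lambda)$, hence nonincreasing. Therefore
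\[
(G-\bar F)(v)\ge(G-\bar F)(v_{t_0})=(G-F)(v_{t_0})\ge0 .
\]
Finally, $F$ is concave exactly when $F=\bar F$. This always holds for $\lambda\ge1$, and it fails for $r=(0,1)$ when $\lambda<1$.
\end{proof}

The logits are affine in $\theta$. Consequently
\begin{equation}\label{eq:Jbar}
\bar J(\theta):=J(\theta)+\E_{s\sim u}\psi_\lambda(M_\theta(s))
\end{equation}
is concave and $\lambda B^2$-smooth, whatever the features are.

\subsection{The envelope near the unrestricted optimum}

Let $\mu>r_{\max}$ be the unique number for which $p^*_a:=\lambda q_a/(\mu-r_a)$ sums to one, and put $F^*:=F(\log p^*)$.

\begin{lemma}[Error of the envelope]\label{lem:transfer}
For all $v$ we have $F(v)\le\bar F(v)\le F^*$ and
\[
\psi_\lambda(M(v))\le\frac{\max_a(p^*_a/q_a)}{\lambda}\big(F^*-\bar F(v)\big).
\]
\end{lemma}
\begin{proof}
Summing $p_a^*(\mu-r_a)=\lambda q_a$ gives $\ip{p^*}{r}=\mu-\lambda$. Thus
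\[
F^*=\mu-\lambda-\lambda\KL(q\|p^*),\qquad\bar F(v)=r_{\max}-wM+\lambda\log w-\lambda\KL(q\|p).
\]
Put $x_a:=wp_a/p_a^*$. Then $\lambda\sum_aq_ax_a=w(\mu-r_{\max})+wM$, and subtraction yields
\[
F^*-\bar F(v)=(1-w)(\mu-r_{\max})+\lambda\sum_aq_a(x_a-1-\log x_a).
\]
Both terms are nonnegative. To finish, use $\mu-r_{\max}=\lambda/\max_a(p_a^*/q_a)$ and $\psi_\lambda(M)\le M(1-w)\le1-w$.
\end{proof}

Let $\pi^*$ be the policy that plays $p^*$ at each prompt. By the lemma, its value $J^*$ is the optimum over all policies. We define the coverage coefficient
\[
C^*:=\max_{s,a}\frac{\pi^*(a|s)}{\piref(a|s)},
\]
and call an instance \emph{realizable} if $\pi^*=\pi_{\theta^*}$ for some $\theta^*$.

One example will be used in the negative results. Suppose that one response has reward $0$, reference mass $1-\xi$ and logit shift $0$. All other responses have reward $1$ and logit shifts $z_a$. The odds of success are $\omega=\sum_{a:r_a=1}q_ae^{z_a}/(1-\xi)$, and direct substitution gives
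\begin{equation}\label{eq:bump}
F(\log q+z)=b(\omega)-\lambda\log(1-\xi)+\lambda\ip qz,\qquad b(\omega):=\frac{\omega}{1+\omega}-\lambda\log(1+\omega).
\end{equation}
For $\lambda<1$, the function $b$ has maximum $\Delta(\lambda)$, attained at $\omega^*:=(1-\lambda)/\lambda$. Moreover $b(0)=0$, and $b(\omega)\to-\infty$ as $\omega\to\infty$.

\section{Theoretical guarantees of PPO-Clip for log-linear policies}

Throughout this section,
\[
L:=(1+\lambda)B^2,\qquad\varepsilon_c:=\min\{\log(1+\varepsilon_h),\,-\log(1-\varepsilon_l)\}.
\]
As in \cite{source}, we treat one inner loop as an inexact gradient step.

\begin{lemma}[Ascent lemma]\label{lem:ascent}
Let $\Phi=\bar J$ for the capped method and $\Phi=J$ for the standard method, and put $g_n:=\nabla\Phi(\theta_n)$. If $LS\le\min\{\varepsilon_c/2,1/8\}$, then $\theta_{n+1}=\theta_n+S(g_n+e_n)$ with $\norm{e_n}\le2LS\norm{g_n}$, and
\[
\Phi(\theta_{n+1})\ge\Phi(\theta_n)+\frac S2\norm{g_n}^2 .
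\]
\end{lemma}
\begin{proof}
Consider the unclipped surrogate
\[
U_n(\theta):=\E_{s\sim u}\big[\ip{\pi_\theta(s)}{\hat A_n(s,\cdot)}-\lambda\KL(\piref(s)\|\pi_\theta(s))\big].
\]
A unit change of $\theta$ changes the logits by a vector of span at most $B$. By Lemma~\ref{lem:deriv} and Theorem~\ref{thm:envelope}, both $U_n$ and $\Phi$ are $L$-smooth, $\norm{\nabla U_n}\le(1+\lambda)B$, and $\nabla U_n(\theta_n)=g_n$.

Since $|\log\varrho_\theta|\le B\norm{\theta-\theta_n}$, we have $\cL_n=U_n$ on the open ball of radius $\varepsilon_c/B$ about $\theta_n$. By induction, the inner iterates stay within $S(1+\lambda)B\le\varepsilon_c/(2B)$ of $\theta_n$. The inner gradients are therefore $g_{n,k}=\nabla U_n(\theta_{n,k})$, and
\[
\norm{g_{n,k}-g_n}\le LS\max_j\norm{g_{n,j}}.
\]
This implies $\max_j\norm{g_{n,j}}\le2\norm{g_n}$ and the bound on $e_n$. In particular $\norm{e_n}\le\norm{g_n}/4$, so smoothness gives
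\[
\Phi(\theta_{n+1})-\Phi(\theta_n)\ge\Big(\frac34-\frac{25}{32}LS\Big)S\norm{g_n}^2\ge\frac S2\norm{g_n}^2.\qedhere
\]
\end{proof}

\subsection{PPO-Clip with capped advantages}

\begin{theorem}[Global guarantee for arbitrary features]\label{thm:main}
Let $\varepsilon\in(0,1)$ and $R>0$. Run the capped version of Algorithm~\ref{alg} with
\[
S\le\frac1L\min\Big\{\frac{\varepsilon_c}2,\frac1{8\log(e/\varepsilon)}\Big\},\qquad N\ge\frac{6R^2}{S\varepsilon}.
\]
Then $\hat\theta:=\theta_{N+1}$ satisfies, for every $\theta'$ with $\norm{\theta'}\le R$,
\begin{equation}\label{eq:main}
J(\theta')-J(\hat\theta)\le\varepsilon+\min\Big\{\Delta(\lambda),\ \frac{C^*}{\lambda}\big(J^*-J(\theta')+\varepsilon\big)\Big\}.
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] If $\lambda\ge1$, standard PPO-Clip satisfies $J(\hat\theta)\ge\max_{\norm{\theta'}\le R}J(\theta')-\varepsilon$.
\item[(ii)] If the instance is realizable with $\norm{\theta^*}\le R$, then $J^*-J(\hat\theta)\le(1+C^*/\lambda)\varepsilon$ for every $\lambda>0$.
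\end{enumerate}
\end{theorem}
\begin{proof}
Put $E_n:=\bar J(\theta')-\bar J(\theta_n)$ and $R_n:=\norm{\theta_n-\theta'}$. The sequence $E_n$ is nonincreasing by Lemma~\ref{lem:ascent}. Also $E_1\le1$, because $\bar J\le J^*\le1$ and $\bar J(0)\ge0$. We claim that $E_{N+1}\le\varepsilon$. Suppose otherwise. For $n\le N$, concavity and Lemma~\ref{lem:ascent} give
\begin{equation}\label{eq:two}
E_n\le\ip{g_n}{\theta'-\theta_n}\le\norm{g_n}R_n,\qquad\frac S2\norm{g_n}^2\le E_n-E_{n+1}\le E_n .
\end{equation}

We first control $R_n$. By \eqref{eq:two},
\[
\norm{\theta_n+Sg_n-\theta'}^2\le R_n^2-2SE_n+S^2\norm{g_n}^2\le R_n^2 .
\]
Hence $R_{n+1}\le R_n+2LS^2\norm{g_n}$. Using $\norm{g_n}\le\norm{g_n}^2R_n/E_n$ and \eqref{eq:two} again,
\[
R_{n+1}\le R_n\Big(1+4LS\,\frac{E_n-E_{n+1}}{E_n}\Big)\le R_n\Big(\frac{E_n}{E_{n+1}}\Big)^{4LS}.
\]
The product telescopes, so $R_n\le R\,\varepsilon^{-4LS}\le\sqrt e\,R$ for all $n\le N$.

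Now \eqref{eq:two} gives $E_n-E_{n+1}\ge SE_n^2/(2eR^2)$, and therefore $1/E_{n+1}\ge1/E_n+S/(2eR^2)$. It follows that $E_{N+1}\le2eR^2/(SN)\le\varepsilon$, a contradiction.

By the claim and \eqref{eq:Jbar},
\[
J(\theta')\le\bar J(\theta')\le\bar J(\hat\theta)+\varepsilon=J(\hat\theta)+\varepsilon+\E_s\psi_\lambda(M_{\hat\theta}(s)).
\]
The last term is at most $\Delta(\lambda)$. By Lemma~\ref{lem:transfer}, it is also at most
\[
\frac{C^*}{\lambda}\big(J^*-\bar J(\hat\theta)\big)\le\frac{C^*}{\lambda}\big(J^*-J(\theta')+\varepsilon\big).\qedhere
\]
\end{proof}

The stepsizes in Theorem~\ref{thm:main} keep all ratios inside the clipping interval. The next result allows arbitrarily long inner loops with active clipping, at the cost of replacing $R$ by a level-set radius. Forward KL is coercive on the span of the feature differences $\phi(s,a)-\phi(s,a')$, and orthogonal directions do not change the policy. Hence $\bar J$ has maximizers, and the set $\{\bar J\ge\bar J(0)\}$ lies within some finite distance $R_0$ of the set of maximizers.

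\begin{corollary}[Active clipping]\label{cor:active}
Let $\eta:=\min\{1,\varepsilon_c/2\}/L$. Replace the inner loop of the capped method by any procedure whose output satisfies
\[
\cL_n(\theta_{n+1})\ge\cL_n\big(\theta_n+\eta\nabla\cL_n(\theta_n)\big).
\]
Then \eqref{eq:main} holds for all $\theta'\in\R^d$ with $\varepsilon=2R_0^2/(\eta N)$. If $\lambda\ge1$, the clipped surrogate $\cL_n$ is itself concave on $\R^d$.
\end{corollary}
\begin{proof}
We have $\cL_n\le U_n$, with equality at $\theta_n$. Convexity of $\psi_\lambda$ gives
\[
\psi_\lambda(M_\theta)\ge\psi_\lambda(M_{\theta_n})+(1-w_{\theta_n})(M_\theta-M_{\theta_n})
\]
at each prompt. Also $M_{\theta_n}(s)-M_\theta(s)=\ip{\pi_\theta(s)}{A_{\theta_n}(s,\cdot)}$. Hence, for all $\theta$,
\[
\cL_n(\theta)-\cL_n(\theta_n)\le U_n(\theta)-U_n(\theta_n)\le\bar J(\theta)-\bar J(\theta_n).
\]
The point $\theta_n+\eta g_n$ lies in the ball where $\cL_n=U_n$, and it raises $U_n$ by at least $\eta\norm{g_n}^2/2$. Thus $E_n:=\max\bar J-\bar J(\theta_n)$ satisfies $E_n-E_{n+1}\ge\eta\norm{g_n}^2/2$ and $E_n\le R_0\norm{g_n}$. As before, $E_{N+1}\le2R_0^2/(\eta N)$, and \eqref{eq:main} follows.

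For the last assertion, the clipped contribution of response $a$ has the form $\min\{\pi_\theta(a|s)\hat A_n(s,a),c_a\}$ with $c_a$ constant. Their sum is a minimum of functions $\ip{\pi_\theta(s)}{r'}+\text{const}$ with $r'_a\in\{0,\hat A_n(s,a)\}$. The advantages have mean zero and span at most one, so $\spn{r'}\le1$. After the penalty is subtracted, each such function is concave by \eqref{eq:hess}, and so is their minimum.
\end{proof}

Concavity also removes the need to enumerate the prompts or to know all rewards.

\begin{corollary}[Sampled advantages]\label{cor:sample}
Take $K=1$ and project each iterate onto the ball $\norm\theta\le R$. At each iteration draw one prompt $s\sim u$ and $G$ independent responses $a_i\sim\pi_{\theta_n}(s)$, with rewards $r_i$ and mean reward $\hat r$. Assume that $\max_ar(s,a)$ and the penalty gradient at $s$ are available. Put $\hat M:=\max_ar(s,a)-\hat r$ and $\hat w:=\min\{1,\lambda/\hat M\}$, and use the direction
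\[
\hat g_n:=\frac{\hat w}G\sum_{i=1}^G(r_i-\hat r)\phi(s,a_i)-\lambda\nabla\KL(\piref(s)\|\pi_{\theta_n}(s))
\]
with stepsize $R/((1+\lambda)B\sqrt N)$. Then, for $\norm{\theta'}\le R$, the average $\hat\theta$ of $\theta_1,\dots,\theta_N$ satisfies \eqref{eq:main} in expectation with
\[
\varepsilon=\frac{(1+\lambda)BR}{\sqrt N}+\frac{4BR}{\sqrt G}.
\]
\end{corollary}
\begin{proof}
Condition on $\theta_n$ and $s$. Centering the features under $\pi_{\theta_n}(s)$ does not change $\hat g_n$ and makes their norms at most $B$. Let $\bar r:=\E r_i$, $c:=\E[(r_i-\bar r)\phi(s,a_i)]$, and
\[
\hat c:=\frac1G\sum_i(r_i-\hat r)\phi(s,a_i)=\frac1G\sum_i(r_i-\bar r)\phi(s,a_i)-\frac{\hat r-\bar r}{G}\sum_i\phi(s,a_i).
\]
Rewards have variance at most $1/4$, so $\E\norm{\hat c-c}\le B/\sqrt G$ and $\E|\hat M-M|\le1/(2\sqrt G)$. Moreover $\norm c=\norm{\E[(r_{\max}-r_i)\phi(s,a_i)]}\le BM$, and
\[
M|\hat w-w|\le\hat w|M-\hat M|+|\min\{\hat M,\lambda\}-\min\{M,\lambda\}|\le2|\hat M-M|.
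\]
By \eqref{eq:envgrad}, $\hat g_n$ estimates $\nabla\bar J(\theta_n)$ with bias at most $2B/\sqrt G$.

Since $\norm{\hat g_n}\le(1+\lambda)B$, expanding $\norm{\theta_{n+1}-\theta'}^2$ and summing gives $\sum_n\ip{\hat g_n}{\theta'-\theta_n}\le(1+\lambda)BR\sqrt N$. Concavity and $\norm{\theta'-\theta_n}\le2R$ then yield $\bar J(\theta')-\E\bar J(\hat\theta)\le\varepsilon$. We conclude as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{PPO-Clip without the cap}

Standard PPO-Clip is globally optimal for $\lambda\ge1$. As soon as $\lambda<1$, its worst-case error with small steps is that of not training at all, even on realizable instances.

\begin{theorem}[A trap below the threshold]\label{thm:trap}
For every $\lambda\in(0,1)$ and $\varepsilon>0$ there is a realizable instance with three prompts and $d=2$ with the following property. For all sufficiently small $S$ and every $K$, the standard version of Algorithm~\ref{alg} satisfies
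\[
J(\theta_n)\le J(0)+\varepsilon\quad\text{for all }n,\qquad\text{although}\qquad J^*\ge J(0)+\Gamma(\lambda)-\varepsilon .
\]
\end{theorem}
\begin{proof}
\emph{The instance.} We may assume $\varepsilon<1$. Put $\beta:=\varepsilon/4$ and $\Delta:=\Delta(\lambda)$. We first use parameters $(y,x)$ and rescale $x$ later.

The prompt $s_0$ has probability $1-2\beta$. Choose its data $(q,r)$ so that $F^*-F(\log q)\ge\Gamma(\lambda)-\beta$, and give it the logit shifts $x\log(p^*/q)$. Denote its objective by $\chi(x)$, so that $\chi(1)=F^*$. Choose $\tau\in(0,1/4)$ such that $|\chi(x)-\chi(0)|\le\beta\Delta/4$ for $|x|\le2\tau$.

The prompts $s_1,s_2$ have probability $\beta$ each. They are of the type \eqref{eq:bump}, with a small $\xi$. At the unrestricted optimum of such a prompt, all rewarded responses have a common logit shift $T$. The optimal success probability $p_\xi$ solves $p_\xi(1-\lambda-p_\xi)+\lambda\xi=0$. Hence the optimal odds $\omega_\xi$ exceed $\omega^*$ and tend to $\omega^*$ as $\xi\to0$, and $T=\log(1/\xi)+O(1)$.

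Give $s_1$ one rewarded response, with shift $Ty$. Give $s_2$ two rewarded responses, with reference masses $\xi e^{-T}$ and $\xi(1-e^{-T})$, and shifts $T(2y-x)$ and $Tx$ respectively. All three prompts are optimal at $(y,x)=(1,1)$. Thus the instance is realizable, and $J^*-J(0)\ge\Gamma(\lambda)-3\beta$. The odds at $s_1$ and $s_2$ are
\[
\omega_1=\omega_\xi e^{T(y-1)},\qquad\omega_2=\omega_\xi\big(e^{T(2y-x-2)}+(1-e^{-T})e^{T(x-1)}\big).
\]
Since $\xi T\to0$, formula \eqref{eq:bump} gives, uniformly on bounded sets as $\xi\to0$,
\[
J(y,x)=(1-2\beta)\chi(x)+\beta b(\omega_1)+\beta b(\omega_2)+o(1).
\]

\emph{A barrier.} Let $\Sigma:=\{\tau\le\max(|y-1|,|x|)\le2\tau\}$. At each point of $\Sigma$, either $|y-1|\ge\tau/4$ or $|2y-x-2|\ge\tau/2$. So one of the two odds is exponentially small or exponentially large in $T$. Therefore
\[
\sup_\Sigma J\le(1-2\beta)\chi(0)+\tfrac54\beta\Delta+o(1).
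\]
Let $y_0$ solve $\omega_2(y_0,0)=\omega^*$. Then $y_0<1$ and $T(y_0-1)\to0$, so
\[
J(y_0,0)=(1-2\beta)\chi(0)+2\beta\Delta+o(1).
\]
Fix $\xi$ so small that $(y_0,0)$ lies in the open set
\[
\mathcal O:=\big\{\max(|y-1|,|x|)<\tau,\ \ J>\textstyle\sup_\Sigma J\big\}.
\]

\emph{The iterates enter $\mathcal O$.} On the segment $[0,y_0]\times\{0\}$ we have $\partial_yJ>0$. Indeed, the derivative at $s_1$ is $T[p(1-\lambda-p)+\lambda\xi]$, where the success probability $p$ is below $p_\xi$. The derivative at $s_2$ is $2T[p_1(p_0-\lambda)+\lambda\xi e^{-T}]$. Here $p_1$ is the probability of the first rewarded response, and the failure probability $p_0$ is at least $\lambda$.

Now rescale the second feature so that $\theta=(y,x/\kappa)$, with $\kappa\in(0,1]$. Gradient flow in $\theta$ reads $\dot y=\partial_yJ$, $\dot x=\kappa^2\partial_xJ$. For $\kappa=0$, the solution from the origin reaches $(y_0,0)$ in finite time. By continuous dependence, it enters $\mathcal O$ for some $\kappa>0$, which we fix. Lemma~\ref{lem:ascent} gives $\theta_{n+1}=\theta_n+S\nabla J(\theta_n)+O(S^2)$, uniformly in $K$. As $S\to0$, the iterates therefore converge to the flow on bounded time intervals. Thus they enter $\mathcal O$ for all small $S$.

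\emph{They never leave.} For small $S$, each step is shorter than $\tau$ and does not decrease $J$. An iterate in $\mathcal O$ can then neither land in $\Sigma$ nor jump over it. On $\mathcal O$ we have $J\le J(0)+\beta\Delta/4+2\beta\le J(0)+\varepsilon$. The earlier iterates obey the same bound by monotonicity.
\end{proof}

\section{Computational lower bounds}

In this section $f$ and $\lambda$ are fixed, and instances are given by explicit tables of rational numbers.

\begin{definition}[Hard gap]
A number $c>0$ is a \emph{hard gap} if, for every fixed $\varepsilon\in(0,c/2)$, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[] \textsc{Yes}: $J(\theta')\ge J(0)+c-\varepsilon$ for some $\theta'$ with $\norm{\theta'}\le R$;
\item[] \textsc{No}: $J(\theta)\le J(0)+\varepsilon$ for all $\theta\in\R^d$.
\end{itemize}
Here $B$ and $R$ must be bounded by a polynomial in the instance size.
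\end{definition}

Suppose that $c$ is a hard gap and $\mathrm P\ne\mathrm{NP}$. Then no algorithm running in time polynomial in the instance size, $B$ and $R$ can guarantee a constant additive error below $c$. Otherwise, evaluating its output to constant accuracy would separate the two cases. The guarantee $\Delta(\lambda)+\varepsilon$ of Theorem~\ref{thm:main} has a polynomial cost of exactly this kind.

We use one known result. For every constant $D>1$ it is NP-hard, given a family of subsets of $\{1,\dots,m\}$ and an integer $k$, to distinguish whether some set of size at most $k$ meets all its members or every such set has size at least $Dk$. This is the gap version of set cover \cite{bglr}, written as a hitting set problem; see also \cite{abss}.

\begin{lemma}[Linear tests]\label{lem:tests}
Fix a rational $\beta\in(0,1)$. Consider lists of \emph{constraints} $\ell_1,\dots,\ell_n$, with $n\ge m$, and \emph{tests} $\sigma_j$. All are linear forms in $x=(x_0,\dots,x_m)$ with coefficients in $\{0,\pm1\}$, and each test is a sum of at most $m$ of the forms $-\ell_i$. It is NP-hard to distinguish between the following cases.
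\begin{itemize}
\item[] \textsc{Yes}: Some $x\in\{0,1\}^{m+1}$ has $x_0=1$, $\ell_i(x)\le0$ for all $i$, and $\sigma_j(x)=0$ for at least a $1-\beta$ fraction of the tests.
\item[] \textsc{No}: For every $x$ with $x_0\ne0$, either $\max_i\ell_i(x)\ge|x_0|/(4m^2)$, or $\sigma_j(x)\ge|x_0|/(4m)$ for at least a $1-\beta$ fraction of the tests.
\end{itemize}
\end{lemma}
\begin{proof}
Start from a hitting set instance with $D=2/\beta^2$ and $1\le k\le m$. The constraints are $-x_0,\dots,-x_m$, together with $x_0-\sum_{i\in E}x_i$ for each member $E$ of the family.

Choose a prime $P\ge2m/\beta$ of size $O(m/\beta)$ and put $t:=\lfloor\beta P/k\rfloor$. For $j=(j_1,j_2)\in\mathbb Z_P^2$, let
\[
I_j:=\{1\le i\le m:\ (j_1i+j_2)\bmod P<t\},\qquad\sigma_j(x):=\sum_{i\in I_j}x_i .
\]
For uniform $j$, the events $i\in I_j$ are pairwise independent, with probability $t/P\in[\beta/(2k),\beta/k]$.

If a hitting set of size at most $k$ exists, take its indicator vector and $x_0=1$. A union bound gives the \textsc{Yes} case.

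Otherwise, suppose that $x_0\neq0$ and $\ell_i(x)<|x_0|/(4m^2)$ for all $i$. Then $x_0>0$, every $x_i$ exceeds $-x_0/(4m^2)$, and $\sum_{i\in E}x_i\ge x_0/2$ for every $E$. Hence $U:=\{i\ge1:x_i\ge x_0/(2m)\}$ is a hitting set, and $|U|\ge Dk$. By Chebyshev's inequality, $I_j$ misses $U$ with probability at most $P/(t|U|)\le\beta$. Whenever it meets $U$, we have $\sigma_j(x)\ge x_0/(2m)-x_0/(4m)$.
\end{proof}

A \emph{switch} with mass $\xi$ and shift $z$ is a prompt with two responses, one of which has reference mass $\xi$ and logit shift $z$, while the other has shift $0$. Its forward KL-divergence is
\[
k_\xi(z)=\log(1-\xi+\xi e^z)-\xi z .
\]
This function increases on $[0,\infty)$. With $T:=\log(1/\xi)$, it satisfies
\begin{equation}\label{eq:wall}
k_\xi(z)\le\xi|z|\quad(z\le0),\qquad k_\xi(z)\ge T-2Te^{-T}\ge T-1\quad(z\ge2T).
\end{equation}

\subsection{Forward KL}

\begin{theorem}[Optimality of $\Delta(\lambda)$]\label{thm:hard-forward}
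For forward KL and every $\lambda\in(0,1)$, the number $\Delta(\lambda)$ is a hard gap, even with two responses and binary rewards.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:tests} with $\beta\le\varepsilon/4$, and let $\theta=x$. Every prompt is a switch with mass $\xi=2^{-t}=e^{-T}$. The integer $t=O(n)$ is chosen so that $T\ge1+n/(\lambda\beta)$ and so that $T$ exceeds a large constant depending on $\lambda$ and $\beta$.

Each test gives a prompt with shift $x_0-4m\sigma_j(x)$, in which the shifted response has reward $1$ and the other has reward $0$. These prompts share probability $1-\beta$ equally. Each constraint gives a prompt with shift $32m^2\ell_i(x)$, zero rewards and probability $\beta/n$. Note that $0\le J(0)\le\xi$.

In the \textsc{Yes} case, multiply the witness by $\log(\omega^*(1-\xi)/\xi)=T+O(1)>0$. The resulting $\theta'$ has polynomial norm. A test with $\sigma_j=0$ has odds $\omega^*$, so its objective is at least $\Delta(\lambda)$ by \eqref{eq:bump}. The other tests have $\sigma_j\ge1$ at the witness. Thus all remaining prompts have nonpositive shifts of size $O(m^3T)$. By \eqref{eq:wall} and $m\le T$,
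\[
J(\theta')-J(0)\ge(1-\beta)^2\Delta(\lambda)-O(T^4e^{-T})\ge\Delta(\lambda)-\varepsilon .
\]

In the \textsc{No} case, fix $x$. If some $\ell_i(x)\ge T/(16m^2)$, then \eqref{eq:wall} gives $J(x)\le1-\lambda\beta(T-1)/n\le0$. Assume therefore that $\ell_i(x)<T/(16m^2)$ for all $i$, so that $\sigma_j(x)\ge-T/(16m)$ for all $j$.

If $x_0\le T/2$, every test has shift at most $3T/4$. If $x_0>T/2$, the first alternative of Lemma~\ref{lem:tests} fails, so at least a $1-\beta$ fraction of the tests have shift at most $0$. A shift of at most $3T/4$ gives success probability at most $2e^{-T/4}$. In both cases $J(x)\le\beta+2e^{-T/4}\le\varepsilon$.
\end{proof}

\subsection{Reverse KL and other divergences}

When $f(0^+)<\infty$, a prompt can be sacrificed completely at bounded cost. This makes the whole available gain hard to obtain.

\begin{theorem}[Divergences that are finite at zero]\label{thm:hard-bounded}
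Let $f(0^+)<\infty$ and $\lambda>0$, and suppose that $\Gamma_f(\lambda)>0$. Then $\Gamma_f(\lambda)$ is a hard gap.
\end{theorem}
\begin{proof}
By continuity, there are rational $(q,r,z)$ whose gain in \eqref{eq:Gamma} is at least $\Gamma_f(\lambda)-\varepsilon/4$. Put $Z_0:=\sum_aq_ae^{z_a}$. We will choose a small rational $\zeta\le1/2$, and then a small $\beta$ for Lemma~\ref{lem:tests}. Both are independent of the instance.

Let $\theta=x$ and create one prompt for each test $j$, all equally likely. The prompt has three kinds of responses:
\begin{itemize}
\item base responses $a$, with reference mass $(1-\zeta)q_a$, reward $r_a$ and shift $z_ax_0$;
\item one response with mass $\zeta/2$, reward $0$ and shift $W\sigma_j(x)$;
\item for each $i$, a response with mass $\zeta/(2n)$, reward $0$ and shift $W\ell_i(x)$.
\end{itemize}
Here $W$ is an integer of polynomial size with $W/(4m^2)\ge\norm z_\infty+\zeta^{-1}\log(2n/\zeta^2)$. We have $J(0)=(1-\zeta)\ip qr$.

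In the \textsc{Yes} case, let $\theta'$ be the witness. If $\sigma_j=0$, the normalizer of the policy lies in $[(1-\zeta)Z_0,(1-\zeta)Z_0+\zeta]$. The responses outside the base have total reference mass $\zeta$ and likelihood ratios at most $2/Z_0$. The function $f$ extends continuously to $[0,\infty)$. Hence the objective of this prompt tends to $F(\log q+z)$ as $\zeta\to0$, uniformly in the instance.

If $\sigma_j>0$, the normalizer is still at least $Z_0/2$, and the second kind of response has likelihood ratio at most $2/\zeta$. All ratios are therefore bounded by a constant depending only on $\zeta$ and $(q,z)$. So the objective of this prompt is bounded below by such a constant. Taking first $\zeta$ and then $\beta$ small gives $J(\theta')\ge J(0)+\Gamma_f(\lambda)-\varepsilon$.

In the \textsc{No} case, fix $x$. Conditional on a base response, the mean reward is a $\spn z$-Lipschitz function of $x_0$. If $|x_0|\le\zeta$, every prompt thus has mean reward at most $\ip qr+\zeta\spn z$.

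If $|x_0|>\zeta$, Lemma~\ref{lem:tests} shows that at least a $1-\beta$ fraction of the prompts have a response outside the base with shift at least $W|x_0|/(4m^2)$. At such a prompt the base responses have total probability at most
\[
\frac{2n}{\zeta}\exp\Big(-|x_0|\Big(\frac{W}{4m^2}-\norm z_\infty\Big)\Big)\le\zeta .
\]
The overall mean reward is then at most $\beta+\zeta$. For small $\zeta$ and $\beta$, the mean reward is at most $J(0)+\varepsilon$ in both cases, and hence so is $J(x)$.
\end{proof}

The \textsc{No} case bounds the reward itself. The consequence for algorithms therefore holds without any computability assumption on $f$.

\subsection{Discounted MDPs}

For an MDP with initial distribution $\rho$ and discount factor $\gamma$, the forward KL objective of \cite{source} is
\begin{equation}\label{eq:mdp}
J(\theta)=\E_{\rho,\pi_\theta}\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\lambda\KL(\piref(s_t)\|\pi_\theta(s_t))\big)\Big].
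\end{equation}
A policy can now escape a large penalty by avoiding the state where it is charged. The cost of doing so is only logarithmic in the penalty, which restores the hardness for every $\lambda$.

\begin{theorem}[Two steps]\label{thm:hard-mdp}
For every $\gamma\in(0,1)$ and $\lambda>0$, the number $\Gamma(\lambda)$ is a hard gap for \eqref{eq:mdp} over log-linear policies. This holds even if every trajectory is absorbed within two steps.
\end{theorem}
\begin{proof}
Fix rational $(q,r,z)$ with gain at least $\Gamma(\lambda)-\varepsilon/2$. Choose a rational $\kappa>0$ with $\kappa\le\varepsilon/8$ and $\kappa\spn z\le\varepsilon$, and put $C:=\lceil1+2/(\lambda\kappa)\rceil$. Apply Lemma~\ref{lem:tests} with $\beta\le\min\{1/2,\,1/(\lambda(3C+1))\}$. The parameters are $x$ and one further coordinate $y_j$ for each test. The states are as follows.
\begin{itemize}
\item A base state has initial probability $1-2\kappa$, data $(q,r)$ and shifts $x_0z$.
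\item Each constraint gives a switch with initial probability $\kappa/n$, mass $2^{-t}$ and shift $8m^2t\,\ell_i(x)/\kappa$.
\item Each test gives a \emph{gate}, which is a switch with mass $\alpha:=C/h$ and shift $-y_j$. The gates share initial probability $\kappa$ equally. The shifted response of gate $j$ leads to a \emph{check state}, which is a switch with mass $1/2$ and shift $8^h\sigma_j(x)$.
\end{itemize}
All other transitions lead to an absorbing state with zero features. Only the base state has nonzero rewards. Choose integers $t=O(n)$ and $h=O(\log(m+1))$ such that
\begin{gather*}
t\log2\ge1+\frac n{\lambda\kappa},\qquad\lambda2^{-t}\,\frac{8m^2t(m+1)}\kappa\le\kappa,\\
h\ge2C,\qquad2^h\ge m,\qquad\gamma\alpha\Big(\frac{2^h\kappa}{8m}-1\Big)\ge\frac2{\lambda\kappa}.
\end{gather*}
All features then have polynomial size. We will use $\alpha y-1\le k_\alpha(-y)\le\alpha y$ for $y\ge0$, and $|v|/2-1\le k_{1/2}(v)\le|v|/2$ for real $v$.

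In the \textsc{Yes} case, take the witness $x$. Set $y_j=0$ if $\sigma_j(x)=0$, and $y_j=3h$ otherwise. A test of the first kind has zero divergence. For a test of the second kind, the gate has divergence at most $3C$. Its check state is entered with probability at most $e^{-3h}$ and contributes at most $e^{-3h}8^hm\le1$. So the tests cost at most $\lambda\kappa\beta(3C+1)\le\kappa$ in total. The constraints cost at most $\kappa$ by \eqref{eq:wall}. The gain is therefore at least $\Gamma(\lambda)-\varepsilon/2-4\kappa\ge\Gamma(\lambda)-\varepsilon$.

In the \textsc{No} case, if $|x_0|\le\kappa$, the gain is at most $\kappa\spn z\le\varepsilon$. Let $|x_0|>\kappa$. If some $\ell_i(x)\ge\kappa/(4m^2)$, that constraint alone costs at least $1$ by \eqref{eq:wall}.

Otherwise, at least half of the tests have $\sigma_j(x)\ge\kappa/(4m)$. Consider one of them. If $y_j\ge h$, its gate has divergence at least $C-1\ge2/(\lambda\kappa)$. If $y_j<h$, its check state is entered with probability at least $\alpha e^{-h}$. The discounted expected divergence is then at least
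\[
\gamma\alpha e^{-h}\Big(\frac{8^h\kappa}{8m}-1\Big)\ge\gamma\alpha\Big(\frac{2^h\kappa}{8m}-1\Big)\ge\frac2{\lambda\kappa}.
\]
These tests have initial probability at least $\kappa/2$, so they too cost at least $1$ in total. The reward is at most $1$, and hence $J(\theta)\le0\le J(0)$.
\end{proof}

\section{Conclusion}

For log-linear policies in contextual bandits with rewards in $[0,1]$, we have determined the best worst-case additive error achievable in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. Under forward KL it is $\Delta(\lambda)$, and PPO-Clip attains it up to any prescribed accuracy once the advantages of each prompt are capped at $\lambda$. The same cap yields global convergence on realizable instances for every $\lambda>0$, where the standard method can be trapped. Under every divergence that is finite at zero, no efficient algorithm has a better worst-case error than the reference policy.

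With two or more steps, the statewise forward KL objective is hard at every $\lambda$. It remains open which assumptions on autoregressive policies restore a global guarantee, and what the optimal error is for other generators that are infinite at zero.

\end{document}
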